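# Competent Sample-Limited Agents Tend To Seek Power When States Record Their History

Claude

*Autonomous unpublished manuscript*

## Abstract

Concerns about power-seeking are about trained agents, but the supporting theorems mostly describe agents that already know their goal. We prove power-seeking theorems for agents that must learn it, with no environmental symmetry and no restriction on the algorithm. We take a finite MDP with horizon $T$ and time-stamped states, any $[0,1]$-valued reward function permuted at random, and an agent that inspects at most $Q$ rewards for each time step.

First, retargetability costs no samples. If some agent earns $v$ on a $\delta$ fraction of the permutations, another with the same budget earns $v-O(\sqrt{T\log(QT/\delta)})$ on all but a $\delta$ fraction. Second, suppose that states record their history. With probability $1-\delta$, an agent's expected future return exceeds the *power* of its state by at most the same error. Here power is what could be earned from that state, with the same budget, on a freshly drawn goal. When $\log Q=o(T)$, agents that are nearly best for their budget therefore nearly maximize past reward plus power. Without the limit on samples, or without the condition on states, the gap can be linear in $T$. Finally, we construct environments in which additional training reverses a power-seeking tendency any prescribed number of times.

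## 1 Introduction

Omohundro (2008) and Bostrom (2014) argue that capable agents will pursue power because it serves almost any goal. Turner et al. (2021) proved a version of this claim for optimal policies in environments with certain symmetries. Turner and Tadepalli (2022) replaced optimality by *retargetability*, which requires that permuting the goal redirects the decision in a prescribed way.

Turner and Tadepalli verify this hypothesis for several idealized decision rules and for a five-armed bandit learner. For reinforcement learning in general, they speculate that good training procedures are retargetable, that the resulting agents seek power, and that the tendency strengthens as training improves. Results on optimal policies cannot decide these questions, because training in a large environment sees almost none of the reward function.

We formalize all three claims and settle them in one model. The environment is any finite-horizon MDP with time-stamped states and bounded rewards. As in the earlier work, "most goals" means most permutations of an arbitrary reward function. The only constraint on the agent is its number of reward samples. Our errors are $o(T)$ whenever that number is subexponential in the horizon $T$.

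1. **Good training can be made retargetable.** Success on an $e^{-o(T)}$ fraction of goals can be converted into nearly equal success on almost all goals, with the same budget (Theorem 3.5).
2. **Successful agents need power, if states record their history.** The state an agent reaches is almost never much better for its own goal than for a fresh one (Theorem 3.6). Competent agents must then nearly maximize past reward plus power (Corollary 4.3). Rewards more than $O(\varepsilon^{-2}\log(QT))$ steps ahead can be ignored at a cost of $\varepsilon$ per step (Theorem 4.4).
3. **The tendency need not strengthen with training.** The probability of choosing the option with greater average optimal value can swing between nearly 0 and nearly 1 arbitrarily often (Theorem 5.2).

## 2 Learners can need power that optimal policies discard

Suppose that every state's reward is a fair coin flip, and that the agent begins at two doors. Behind the left door, it chooses one of $2^T$ corridors and never makes another decision. Behind the right door, the path forks every two steps until time $T$.

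The best corridor almost always pays $T-o(T)$. By Hoeffding's inequality and a union bound, the best path on the right pays less than $0.92T$. An optimal policy therefore goes left, and from then on it controls nothing.

A learner with $e^{o(T)}$ samples can examine only $e^{o(T)}$ corridors, the best of which pays $T/2+o(T)$. On the right, comparing the two branches at each fork already earns $11/16$ per step. Competent learners go right and keep their options until the end.

The optimal policy reaches a state that is excellent for its own goal and useless for others. We will show that finding such states takes exponentially many samples in *every* environment whose states record their history.

## 3 Formal notions of sample budgets and power

**Definition 3.1 (Environments and goals).** An *environment* is a finite MDP whose states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T$. Each action leads, possibly at random, to the next layer. The available actions may depend on the state. A *goal* $\theta$ assigns a reward in $[0,1]$ to every state except $s_0$. The return of a trajectory is $\sum_{t=1}^T\theta(S_t)$.

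Fix any goal $u$. Its *orbit* consists of the goals obtained by permuting its entries. Let $\mu$ be the empirical distribution of those entries, with mean $\bar\mu$. A *fresh goal* has independent rewards with law $\mu$.

By default, $\theta$ is uniform on the orbit of $u$. The results of this section and the next also hold when $\theta$ is itself fresh, for any finitely supported $\mu$ on $[0,1]$.

**Definition 3.2 ($Q$-sample agent).** An *agent* draws a random seed and then deterministically interleaves actions and queries. An action reveals the next state. A query names any state and reveals its reward. The agent may know the environment and $u$, but it learns about $\theta$ only through queries. For $Q\geq1$, it is a *$Q$-sample agent* if it queries at most $Q$ states in each layer. We write $\mathrm{Ret}(\theta)$ for its expected return on $\theta$.

Any algorithm that trains for $Q$ episodes and then deploys a policy is such an agent. So is a planner that consults a reward model during deployment, within the same budget. Partially observable problems with finitely many actions and observations are covered by taking histories as the states, even if the hidden state space is infinite.

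**Definition 3.3 (Power at budget $Q$).** For $s\in\mathcal S_t$, let $\mathrm{Power}_Q(s,k)$ be the largest expected reward that a $Q$-sample agent starting at $s$ can collect in $k$ steps on a fresh goal. We omit $k$ when $k=T-t$.

Power is the same for every goal in the orbit. It is nondecreasing in $Q$. For unlimited $Q$, it is the finite-horizon, unnormalized form of the POWER of Turner et al. (2021). Our lower bounds on $\mathrm{Power}_Q$ thus apply to that quantity too.

**Definition 3.4 (Merging number).** Fix $t\geq0$ and $1\leq k\leq T-t$. For $s\in\mathcal S_t$, let $W_s$ be the set of states in layers $t+1,\dots,t+k$ that are reachable from $s$. Let $J_{t,k}$ be the largest number of sets $W_s$ that contain a common state. *States record their history* if each has at most one possible predecessor, in which case $J_{t,k}=1$.

With natural logarithms and $\delta\in(0,1]$, all our errors have the form

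$$\eta(k,J,\delta):=9\sqrt{k\log(eNJ/\delta)},\qquad N:=(Q+1)T.$$

**Theorem 3.5 (Retargetability costs no samples).** *Consider any environment and any $u$, and let $\eta=\eta(T,1,\delta)$.*

1. *Every $Q$-sample agent has $\mathrm{Ret}(\theta)\leq\mathrm{Power}_Q(s_0)+\eta$ on more than a $1-\delta$ fraction of goals.*
2. *Some $Q$-sample agent has $\mathrm{Ret}(\theta)\geq\mathrm{Power}_Q(s_0)-\eta$ on more than a $1-\delta$ fraction of goals.*

*In particular, if one $Q$-sample agent earns at least $v$ on a $\delta$ fraction of goals, another earns at least $v-2\eta$ on a $1-\delta$ fraction.*

Here retargetability means that one procedure works for almost every goal. This is the task-agnosticism that motivates Turner and Tadepalli's formal definition. Note that $\delta$ may be exponentially small.

Let $\mathcal F_t$ consist of the agent's seed and everything it has seen on arriving at $S_t$. Its *prospects* are

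$$V_{t,k}:=\mathbb E\Big[\sum_{i=t+1}^{t+k}\theta(S_i)\;\Big|\;\theta,\mathcal F_t\Big].$$

This is the true value of its position, for its own goal and given all it has learned.

**Theorem 3.6 (Prospects are bounded by power).** *For every environment, every $u$, every $Q$-sample agent, and all $t,k,\delta$,*

$$\mathbb P\Big(V_{t,k}>\mathrm{Power}_Q(S_t,k)+\eta(k,J_{t,k},\delta)\Big)<\delta.$$

*Moreover, $\mathbb E V_{t,k}\leq\mathbb E\,\mathrm{Power}_Q(S_t,k)+\eta(k,J_{t,k},1)$.*

When states record their history, the error does not depend on the number of states or actions. A union bound covers all $t$ and $k$ at once, with $\delta/T^2$ in place of $\delta$.

*Proof outline (full proofs in Appendix A).* The event $S_t=s$ may reveal a great deal about $\theta$. However, it reveals little about the rewards *ahead* of $s$, because the agent has sampled the futures of at most $NJ_{t,k}$ candidate states. An agent with a fresh goal can therefore replay the original training run, conditioned on reaching $s$. It feeds the replay its own rewards, altered just enough to have the right distribution. A coupling shows that these alterations barely affect the trajectory that the replay selects. Running the coupling in the other direction gives the second part of Theorem 3.5. ∎

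## 4 Sample limits imply power-seeking tendencies

### 4.1 Successful agents occupy powerful states

**Corollary 4.1 (Orbit-level tendencies without symmetry).** *Suppose a $Q$-sample agent has $V_{t,k}\geq v$ with probability at least $1-\beta$. Let $B$ be the set of $s\in\mathcal S_t$ with $\mathrm{Power}_Q(s,k)\geq v-\eta(k,J_{t,k},\delta)$. Then $\mathbb P(S_t\in B\mid\theta)>1/2$ on at least a $1-2(\beta+\delta)$ fraction of goals.*

*Proof.* Theorem 3.6 gives $\mathbb P(S_t\notin B)\leq\beta+\delta$. Apply Markov's inequality. ∎

On this orbit, that is Turner and Tadepalli's counting inequality $\geq^n_{\text{most}}$ for $B$ against its complement, with $n=\frac1{2(\beta+\delta)}-1$.

The conclusion can also be stated without reference to rewards. Following Klyubin et al. (2005), define the *empowerment* $\mathrm{Emp}_k(s)$ as the largest mutual information between a randomly chosen policy and the $k$-step trajectory it produces from $s$. In a deterministic environment, this is the logarithm of the number of available trajectories.

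**Corollary 4.2 (Earning requires open options).** *Let $k\geq324\,\varepsilon^{-2}\log(eNJ_{t,k}/\delta)$. For every $Q$-sample agent, with probability at least $1-\delta$,*

$$V_{t,k}\geq(\bar\mu+\varepsilon)k\quad\Longrightarrow\quad\mathrm{Emp}_k(S_t)\geq\varepsilon^2k/2.$$

### 4.2 Competent agents maximize power

**Corollary 4.3 (Competence forces power maximization).** *Suppose a $Q$-sample agent's average return is within $\Delta$ of the best $Q$-sample agent's. Then for every $0<t<T$, it maximizes*

$$\Pi_t:=\mathbb E\Big[\sum_{i=1}^t\theta(S_i)+\mathrm{Power}_Q(S_t)\Big]$$

*among $Q$-sample agents, to within $\Delta+3\eta(T,J_{t,T-t},1)$.*

In Bellman's equation, the continuation value depends on the goal. Here it does not. If states record their history and $t,\Delta,\log Q$ are all $o(T)$, the agent maximizes expected power itself, up to $o(T)$.

### 4.3 Goals matter only over a logarithmic horizon

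Call an agent *$L$-sighted* if, at each time $t$, it makes no query beyond layer $t+L$.

**Theorem 4.4 (Distant rewards can be ignored).** *Suppose states record their history, and let $1\leq L\leq T$. For every $Q$-sample agent, there is an $L$-sighted $Q$-sample agent with the same distribution of trajectories, averaged over goals, whose average return is smaller by at most*

$$27\,T\sqrt{\log(eN)/L}.$$

Up to this error, whatever a learner arranges for the distant future could be arranged without knowing what will be rewarded there.

## 5 Sharpness and the effect of further training

The examples in this section use independent fair-coin rewards. Their proofs are in Appendix B.

**Proposition 5.1 (The budget and the merging number both matter).** *There is an absolute $c>0$ such that the following hold with $T=k+1$.*

1. *For $2\leq Q\leq2^k$, some environment with $J_{1,k}=1$ has a $Q$-sample agent with $\mathbb E[V_{1,k}-\mathrm{Power}_Q(S_1)]\geq c\sqrt{k\log Q}$.*
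2. *For $r$ dividing $k$, some environment with $J_{1,k}=2^{r-1}$ has a 2-sample agent with $\mathbb E[V_{1,k}-\mathrm{Power}_2(S_1)]\geq c\sqrt{kr}$.*

Thus the dependence of Theorem 3.6 on each of $Q$ and $J$ is optimal up to a constant factor. If either is exponential in $T$, the gap can be linear.

Competent agents seek power *at their own budget*. Although $\mathrm{Power}_Q$ grows with $Q$, its ranking of states can keep changing.

**Theorem 5.2 (Training can reverse a tendency arbitrarily often).** *Fix $r\geq2$. For arbitrarily large $T$, there are budgets $Q_1<\dots<Q_r$ and a deterministic, history-recording environment with first actions* left *and* right, *with the following property. Every $Q_i$-sample agent whose average return is within $o(T)$ of the best for its budget goes left with probability $1-o(1)$ if $i$ is odd, and right with probability $1-o(1)$ if $i$ is even. The action preferred at $Q_r$ has the greater average optimal value.*

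## 6 Discussion

### 6.1 Prior work

The orbit framework is due to Turner et al. (2021), and our questions come from Turner and Tadepalli (2022). Krakovna and Kramár (2023) apply that framework to goals compatible with training, assuming that the agent learns and pursues one of them. Tarsney (2025) compares options for expected-utility maximizers with symmetric priors. Thorstad (2026) examines the limits of these theorems. Our results concern a different constraint, the number of samples from which the goal is learned. Ji et al. (2026) bound adaptation from below by empowerment, while Corollary 4.2 bounds empowerment from below by performance.

Search with few queries has been studied in binary trees by Pemantle (2009), Addario-Berry and Maillard (2018), and Legrand and Maillard (2024). The idea that an unexplored subtree is a fresh sample comes from this literature. Theorem 4.4 is a counterpart, for arbitrary stochastic trees and budgets, of Addario-Berry and Maillard's result that blockwise greedy search reaches the algorithmic threshold of their model.

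Our coupling builds on Marton's (1996) conditional transportation inequality, applied across dyadic scales as in Dudley (1969). Theorem 3.5 is a budget-preserving analogue of the blowing-up lemma (Ahlswede et al., 1976). Altering samples online to reach a rare event appears in Etesami et al. (2020). Bounding selection bias by information is due to Russo and Zou (2016).

### 6.2 Future work and limitations

Time stamps are essential. Suppose an agent can enter an absorbing state and collect its coin-flip reward $T$ times. Then it earns $T$ on half of all goals without any samples, and this success need not be amplifiable.

A typical permutation of a reward function has no structure to generalize from. Realistic goals may lie in the exceptional part of their orbits. Proposition 5.1 shows one relevant kind of structure: when late rewards depend on only part of the history, a few samples can support long-range, goal-specific plans. Extending Theorem 3.6 to correlated rewards remains open.

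We count samples and ignore computation, so the agents that we construct may be slow. We also measure control over a modeled environment, which is different from power over people.

### 6.3 Conclusion

For typical goals in environments that record their history, subexponentially many samples cannot secure a position that is much better for one goal than for others. A learner with good prospects must hold general-purpose power, whichever algorithm produced it.

## Broader impacts

This work is theoretical. Theorem 5.2 suggests caution in extrapolating evaluations of power-seeking across training budgets.

## References

- Addario-Berry, L., and Maillard, P. (2018). The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129.
- Ahlswede, R., Gács, P., and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 34.
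- Bostrom, N. (2014). *Superintelligence*. Oxford University Press.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
- Etesami, O., Mahloujifar, S., and Mahmoody, M. (2020). Computational concentration of measure: optimal bounds, reductions, and more. *SODA*.
- Ji, C., Myers, V., Levine, S., and Eysenbach, B. (2026). The geometry of empowerment. arXiv:2610.07796.
- Klyubin, A., Polani, D., and Nehaniv, C. (2005). Empowerment: a universal agent-centric measure of control. *IEEE CEC*.
- Krakovna, V., and Kramár, J. (2023). Power-seeking can be probable and predictive for trained agents. arXiv:2304.06528.
- Legrand, A., and Maillard, P. (2024). Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model. arXiv:2402.04917.
- Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6.
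- Omohundro, S. (2008). The basic AI drives. *AGI*.
- Pemantle, R. (2009). Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.* 19.
- Russo, D., and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Tarsney, C. (2025). Will artificial agents pursue power by default? arXiv:2506.06352.
- Thorstad, D. (2026). Instrumental convergence and power-seeking. arXiv:2606.08832.
- Turner, A. M., Smith, L., Shah, R., Critch, A., and Tadepalli, P. (2021). Optimal policies tend to seek power. *NeurIPS*.
- Turner, A. M., and Tadepalli, P. (2022). Parametrically retargetable decision-makers tend to seek power. *NeurIPS*.

## Appendix A: Theoretical results

All rewards lie in the finite set $U=\operatorname{supp}\mu$. There are then finitely many deterministic $Q$-sample agents, so we may take seeds from a finite set. We assume that no query is repeated.

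For the analysis, we end each run by querying every visited state whose reward has not yet been queried. These *audit queries* do not affect behavior and are not charged to the budget. Including them, a run has at most $N$ queries. Its *record* is the seed, followed by all answers and transitions in order.

### A.1 Two probabilistic lemmas

Fix a binary expansion $0.y_1y_2\ldots$ of each $y\in U$. Let $[y]_j$ be the set of values in $U$ that share the first $j$ digits of $y$. For a distribution $\nu$ on $U$, let

$$K_j(\nu):=\mathbb E_{Y\sim\nu}\log\frac{\nu([Y]_j)}{\mu([Y]_j)}$$

be the relative entropy of the first $j$ digits.

**Lemma A.1 (Multiscale coupling).** *There are a coupling of $X\sim\mu$ and $Y\sim\nu$, and functions $a_j,b_j\geq0$, such that*

$$\mathbb E\big[|X-Y|\,\big|\,Y\big]\leq\sum_{j\geq1}2^{1-j}a_j(Y),\qquad \mathbb E\big[|X-Y|\,\big|\,X\big]\leq\sum_{j\geq1}2^{1-j}b_j(X),$$

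*and both $\mathbb E\,a_j(Y)^2$ and $\mathbb E\,b_j(X)^2$ are at most $2K_j(\nu)$.*

*Proof.* For a prefix $I$, let $\mu_I,\nu_I$ be the conditional laws of the next digit. Generate the digits in order. While $X$ and $Y$ share a prefix $I$, couple their next digits with mass $\min(\mu_I,\nu_I)$ on the diagonal. After a disagreement, continue independently.

Given all earlier digits of both variables, the next digit of either variable has a law that depends only on its own prefix. Hence the marginals are correct. Also, given the first $j$ digits of one variable, its later digits are independent of the first $j$ digits of the other.

A first disagreement at digit $j$ implies $|X-Y|\leq2^{1-j}$. Given $Y=y$, or given $X=x$, its probability is at most

$$a_j(y):=\Big(1-\frac{\mu_I(y_j)}{\nu_I(y_j)}\Big)_+,\qquad b_j(x):=\min\Big(1,\frac{\nu(I)}{\mu(I)}\Big)\Big(1-\frac{\nu_I(x_j)}{\mu_I(x_j)}\Big)_+,$$

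respectively. Here $I$ is the argument's prefix of length $j-1$, and $b_j=0$ if $\nu(I)=0$. The first factor of $b_j$ bounds the conditional probability that $Y$ also begins with $I$.

Taylor's theorem at $z=1$ gives

$$z\log z-z+1\geq\tfrac12(1-z)_+^2+\tfrac12z(1-1/z)_+^2.$$

Put $z=\nu_I/\mu_I$ and average under $\mu_I$. This shows that $\mathbb E_{\nu_I}(1-\mu_I/\nu_I)_+^2$ and $\mathbb E_{\mu_I}(1-\nu_I/\mu_I)_+^2$ are both at most $2\,\mathrm{KL}(\nu_I\|\mu_I)$. Since $\mu(I)\min(1,\nu(I)/\mu(I))^2\leq\nu(I)$, both second moments in the statement are at most $2\sum_I\nu(I)\,\mathrm{KL}(\nu_I\|\mu_I)$. By the chain rule, this is at most $2K_j(\nu)$. ∎

**Lemma A.2 (Sampling without replacement).** *An urn holds $d$ balls of at most $K$ colors. Any color sequence of length $1\leq m\leq d$ is at most $(em)^K$ times as likely without replacement as with replacement.*

*Proof.* Suppose color $c$ has $d_c$ balls and occurs $m_c\leq d_c$ times in the sequence. Let $r\leq K$ be the number of colors that occur. The log of the likelihood ratio is

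$$\sum_cF(d_c,m_c)-F(d,m),\qquad F(d,m):=\sum_{i=0}^{m-1}\log(1-i/d).$$

The function $g(p)=\int_0^p\log(1-x)\,dx$ is concave. Comparing sums with integrals gives $d\,g(m/d)\leq F(d,m)\leq d\,g((m-1)_+/d)$. Since $\sum_c(m_c-1)_+=m-r$, Jensen's inequality bounds the log ratio by

$$d\,g\Big(\frac{m-r}d\Big)-d\,g\Big(\frac md\Big)=\int_{m-r}^m\log\frac1{1-x/d}\,dx\leq\int_{m-r}^m\log\frac m{m-x}\,dx=r\log\frac{em}r.$$

This is at most $K\log(em)$. ∎

### A.2 General results on retargeting

Fix a $Q$-sample agent and $t,k$, and write $J=J_{t,k}$. Let $\mathbb P$ be the joint law of the goal and the record. A *$\delta$-tilt* is a law $\tilde{\mathbb P}$ whose density with respect to $\mathbb P$ is at most $1/\delta$ and depends only on $(\theta,\mathcal F_t)$.

Let $x_i$ be the $i$th queried state and $Y_i$ its answer. For $s\in\mathcal S_t$, let $\nu_i^s$ be the law of $Y_i$ under $\tilde{\mathbb P}$, given the preceding record and the event $S_t=s$. Set $\nu_i^s=\mu$ when this condition has probability zero. For each fixed $s$, $\nu_i^s$ is a function of the preceding record alone.

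**Lemma A.3 (A chosen state reveals little about its future).** *For every $\delta$-tilt and every $j\geq1$,*

$$\kappa_j:=\tilde{\mathbb E}\sum_{i:\,x_i\in W_{S_t}}K_j(\nu_i^{S_t})\leq2^j\log(eN)+\log(NJ/\delta).$$

*Consequently,*

$$\sum_{j\geq1}2^{1-j}\sqrt{2k\kappa_j}\leq\eta(k,J,\delta).\tag{1}$$

*Proof.* We first define a reference law $\mathbb P_j$ on records. If $\theta$ is fresh, let $\mathbb P_j=\mathbb P$. If $\theta$ is uniform on the orbit, the answers under $\mathbb P$ are sampled without replacement from the entries of $u$. Under $\mathbb P_j$, instead draw the first $j$ digits of each answer independently from their law under $\mu$. Then choose uniformly among the unused entries with those digits, or take any entry with those digits if none remains. Seeds and transitions are generated as before.

The likelihood ratio between $\mathbb P$ and $\mathbb P_j$ involves only these prefixes. By Lemma A.2, on records,

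$$\tilde{\mathbb P}\leq\delta^{-1}(eN)^{2^j}\,\mathbb P_j.\tag{2}$$

For each $s\in\mathcal S_t$, define

$$M_s:=\prod_{i:\,x_i\in W_s}\frac{\nu_i^s([Y_i]_j)}{\mu([Y_i]_j)},$$

and let $C_s$ be the event that some state of $W_s$ is queried. Under $\mathbb P_j$, every factor has conditional mean one, so $\mathbb E_jM_s=1$. Since $M_s=1$ outside $C_s$, we get $\mathbb E_j[M_s\mathbf 1_{C_s}]=\mathbb P_j(C_s)$.

The audit ensures that $C_{S_t}$ occurs, and at most $NJ$ of the events $C_s$ occur in any run. Therefore

$$\mathbb E_jM_{S_t}\leq\sum_s\mathbb E_j[M_s\mathbf 1_{C_s}]=\sum_s\mathbb P_j(C_s)\leq NJ.\tag{3}$$

Conditioning each factor on $S_t$ and the preceding record shows that $\kappa_j=\tilde{\mathbb E}\log M_{S_t}$. Jensen's inequality, (2) and (3) give the first claim.

Put $\lambda=\log(eNJ/\delta)$. Then $2\kappa_j\leq3\cdot2^j\lambda$, so the left side of (1) is at most $\sqrt{3k\lambda}\cdot2/(\sqrt2-1)<9\sqrt{k\lambda}$. ∎

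**Lemma A.4 (Retargeting to a fresh goal).** *For every $\delta$-tilt, there are $Q$-sample agents $\mathcal A_s$, each starting at $s$ and querying only $W_s$, with the following property. Draw $s$ from the law of $S_t$ under $\tilde{\mathbb P}$, and run $\mathcal A_s$ for $k$ steps on an independent fresh goal. The resulting trajectory has the $\tilde{\mathbb P}$-law of $(S_t,\dots,S_{t+k})$, and its expected reward is within $\eta(k,J,\delta)$ of $\tilde{\mathbb E}V_{t,k}$.*

*Proof.* The agent $\mathcal A_s$ generates a record with law $\tilde{\mathbb P}(\,\cdot\mid S_t=s)$, one entry at a time.

- When the simulated agent queries $x_i\in W_s$, $\mathcal A_s$ queries its own goal at $x_i$ and obtains $X_i\sim\mu$. It draws $Y_i$ given $X_i$ from the coupling of $\mu$ and $\nu_i^s$ in Lemma A.1, and records $Y_i$.
- When the simulated agent acts at times $t,\dots,t+k-1$, $\mathcal A_s$ takes the same action and records the real transition.
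- It draws every other entry privately, from its conditional law given the record so far.

The real transitions have the required conditional law, because the tilt and the event $S_t=s$ depend only on $(\theta,\mathcal F_t)$. Queries after the last real action, including audits, are carried out only in the analysis. Thus $\mathcal A_s$ is a $Q$-sample agent, and its trajectory has the stated law.

Let $H$ be the set of indices of the queries to $S_{t+1},\dots,S_{t+k}$. It has $k$ elements and is determined by the simulated record. The real reward is $\sum_{i\in H}X_i$, while $\sum_{i\in H}Y_i$ has mean $\tilde{\mathbb E}V_{t,k}$.

Later entries of the record depend on $X_i$ only through $Y_i$. So, given the *entire* record, $X_i$ still has the coupling's conditional law given $Y_i$. Write $a_{ij}$ for $a_j(Y_i)$ in the $i$th coupling. Then

$$\mathbb E\sum_{i\in H}|X_i-Y_i|\leq\sum_j2^{1-j}\,\mathbb E\sum_{i\in H}a_{ij}\leq\sum_j2^{1-j}\Big(k\,\mathbb E\sum_{i:\,x_i\in W_s}a_{ij}^2\Big)^{1/2}\leq\sum_j2^{1-j}\sqrt{2k\kappa_j}.\tag{4}$$

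The first and last inequalities use Lemma A.1, and the middle one is Cauchy–Schwarz. Now apply (1). ∎

**Lemma A.5 (Retargeting from a fresh goal).** *Let $\rho$ be a distribution of goals with density at most $1/\delta$ with respect to the law of $\theta$. For every $Q$-sample agent $\mathcal A$, there is a $Q$-sample agent $\mathcal A'$ whose sequence of queried states, actions and visited states under $\rho$ has the same law as that of $\mathcal A$ on a fresh goal. Their average returns differ by at most $\eta(T,1,\delta)$.*

*Proof.* The agent $\mathcal A'$ runs $\mathcal A$ and copies its actions. When $\mathcal A$ queries $x_i$, let $\nu_i$ be the posterior law of $\theta(x_i)$ under $\rho$, given the earlier true answers. The agent $\mathcal A'$ obtains $Y_i=\theta(x_i)$, draws $X_i$ given $Y_i$ from the coupling of $\mu$ and $\nu_i$, and reports $X_i$. After an answer of posterior probability zero, it reports arbitrary values in $U$.

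Given everything generated earlier, $X_i$ has law $\mu$. So $\mathcal A$ behaves exactly as on a fresh goal.

Let $H$ index the $T$ queries to visited states, including audits. Given the past and $X_i$, the rest of the record of $\mathcal A$ is independent of $Y_i$. This is because all later reports have conditional law $\mu$, and all later transitions follow the environment. Hence the event $i\in H$ is conditionally independent of $Y_i$, and (4) holds with $b_j(X_i)$ in place of $a_j(Y_i)$.

Apply Lemma A.3 to $\mathcal A'$, with $t=0$, $k=T$ and the tilt given by $\rho$. In that application, $\nu_i^{s_0}=\nu_i$ and $J=1$. Inequality (1) finishes the proof. ∎

### A.3 Proofs of the main results

*Proof of Theorem 3.6.* No agent $\mathcal A_s$ earns more than $\mathrm{Power}_Q(s,k)$ in expectation. By Lemma A.4, every $\delta$-tilt therefore satisfies

$$\tilde{\mathbb E}V_{t,k}\leq\tilde{\mathbb E}\,\mathrm{Power}_Q(S_t,k)+\eta(k,J_{t,k},\delta).\tag{5}$$

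Taking $\tilde{\mathbb P}=\mathbb P$ and $\delta=1$ gives the bound in expectation. The event in the theorem depends only on $(\theta,\mathcal F_t)$. If it had probability at least $\delta$, conditioning on it would give a $\delta$-tilt that violates (5). ∎

*Proof of Theorem 3.5.* If part 1 failed, conditioning on the goals with $\mathrm{Ret}(\theta)>\mathrm{Power}_Q(s_0)+\eta$ would violate (5) at $t=0$, $k=T$.

For part 2, apply Lemma A.5 to an agent that attains $\mathrm{Power}_Q(s_0)$. For every $\rho$ with density at most $1/\delta$, some $Q$-sample agent then has $\mathbb E_\rho\mathrm{Ret}\geq\mathrm{Power}_Q(s_0)-\eta$. These distributions $\rho$ form a compact convex set, and agents are mixtures of finitely many deterministic agents. By the minimax theorem, one agent satisfies the inequality for all such $\rho$. If it fell short on a set of goals of probability at least $\delta$, conditioning on that set would give a contradiction. ∎

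*Proof of Corollary 4.2.* Run any agent from $s$ on a fresh goal $\theta'$, and let $Z$ be its $k$-step trajectory. The goal and the seed determine a policy, so data processing gives $I(\theta';Z)\leq\mathrm{Emp}_k(s)$.

Let $R_z$ be the total reward of a fixed trajectory $z$. For $\lambda>0$, Hoeffding's lemma and the variational formula for relative entropy give

$$\lambda\,\mathbb E[R_z-k\bar\mu\mid Z=z]\leq\mathrm{KL}\big(\mathrm{Law}(\theta'\mid Z=z)\,\|\,\mathrm{Law}(\theta')\big)+\lambda^2k/8.$$

Averaging over $z$ and optimizing $\lambda$ yields

$$\mathrm{Power}_Q(s,k)\leq k\bar\mu+\sqrt{k\,\mathrm{Emp}_k(s)/2}.$$

The assumption on $k$ gives $\eta(k,J_{t,k},\delta)\leq\varepsilon k/2$. Combine these two bounds with Theorem 3.6. ∎

*Proof of Corollary 4.3.* On a fresh goal, every $Q$-sample agent has $\Pi_t\leq\mathrm{Power}_Q(s_0)$. To see this, run the agent until time $t$, answering its queries beyond layer $t$ with private draws from $\mu$. Then switch to an agent that attains $\mathrm{Power}_Q(S_t)$, which need only query later layers. The combination is a $Q$-sample agent with average return $\Pi_t$.

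Write $\eta=\eta(T,J_{t,T-t},1)$. Applying Lemma A.4 to the first $t$ steps shows that every $Q$-sample agent has $\Pi_t\leq\mathrm{Power}_Q(s_0)+\eta$ on the orbit as well.

By Lemma A.5 with $\delta=1$, the best average return is at least $\mathrm{Power}_Q(s_0)-\eta$. By Theorem 3.6, the given agent's $\Pi_t$ is at least its average return minus $\eta$. It is therefore at least $\mathrm{Power}_Q(s_0)-\Delta-2\eta$. ∎

*Proof of Theorem 4.4.* Divide time into at most $2T/L$ blocks of length at most $L$. Apply Lemma A.4 to each block with $\tilde{\mathbb P}=\mathbb P$. On reaching a state $s$ at the start of a block, run the corresponding agent $\mathcal A_s$.

Different blocks query different layers, so the combined agent is an $L$-sighted $Q$-sample agent. On a fresh goal, each block's rewards are independent of its starting state. By induction over blocks, the final state has its original law. The final state determines the trajectory, so the trajectory does too. The total loss is at most $(2T/L)\,\eta(L,1,1)$.

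Lemma A.5 transfers this agent back to the original goal distribution. The transfer preserves the trajectory law and $L$-sightedness, and it loses at most $\eta(T,1,1)$. The two losses sum to at most $(18+9)\,T\sqrt{\log(eN)/L}$. ∎

## Appendix B: Detailed analyses of the examples

*Proof of Proposition 5.1.* In both constructions, no choice remains after the first action. Thus $\mathrm{Power}_Q(S_1)=k/2$ for every $Q$. We use the standard fact that, for $2\leq M\leq2^\ell$, the expected maximum of $M$ independent $\mathrm{Binomial}(\ell,1/2)$ variables is at least $\ell/2+c'\sqrt{\ell\log M}$, with $c'>0$ absolute.

For part 1, the first action selects one of $Q$ disjoint corridors. The agent inspects them all and chooses the one whose last $k$ states pay the most.

For part 2, put $\ell=k/r$. The first action selects a string in $\{0,1\}^r$. Later states consist of the time and the current string. The remaining $k$ steps form $r$ stretches of length $\ell$, and the environment deletes the string's last bit between consecutive stretches. Then $J_{1,k}=2^{r-1}$.

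Before acting, the agent chooses the first bit by comparing the two possible final stretches. It chooses the second bit by comparing the two compatible preceding stretches, and so on. This takes two queries per layer. Each of the $r$ comparisons gains at least $c'\sqrt{\ell\log2}$ in expectation, for a total of $c'\sqrt{kr\log2}$. ∎

*Proof of Theorem 5.2.* Let $T$ be a multiple of $4^r$, and let $\alpha>0$ be a small constant depending on $r$. Put

$$\ell_j=4^{-j}T,\qquad h_j=16^j\alpha T,\qquad Q_j=\lceil e^{h_j}\rceil,\qquad g_j=\sqrt{\ell_jh_j/2}=2^jT\sqrt{\alpha/2}.$$

The second action selects a *wing* $j\in\{1,\dots,r\}$. Odd wings lie to the left and even wings to the right. Wing $j$ is a single path up to layer $T-\ell_j$, where it splits into $Q_j$ corridors of length $\ell_j$.

Call a path's reward minus half its length its *excess*. The $r$ initial paths have excess $o(T)$ in probability. By Cramér's theorem, the best corridor of wing $j$ has excess $\gamma_j+o(T)$ in probability, where

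$$\mathrm{KL}\big(\mathrm{Bernoulli}(\tfrac12+\gamma_j/\ell_j)\,\|\,\mathrm{Bernoulli}(\tfrac12)\big)=h_j/\ell_j=64^j\alpha.$$

The left side is $2x^2+O(x^4)$ for $x=\gamma_j/\ell_j$, and it is at least $2x^2$. For small $\alpha$, we therefore have $0.9g_j\leq\gamma_j\leq g_j$ for all $j$. In particular, wing $r$ has the greatest average optimal value.

Now fix the budget $Q_i$. Exhaustive search of wing $i$ earns $T/2+\gamma_i-o(T)$. With probability $1-o(1)$, no corridor in a wing $j<i$ has excess above $g_i/2+o(T)$.

For $j>i$, consider any $Q_i$-sample agent. The event that it ever queries or enters a given corridor is independent of that corridor's rewards. It does so for at most $Q_iT+1$ corridors. By Hoeffding's inequality, the probability that one of these lies in wing $j$ and has excess above $y$ is at most $(Q_iT+1)e^{-2y^2/\ell_j}$. With probability $1-o(1)$, all such excesses are therefore at most

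$$\sqrt{\ell_jh_i/2}+o(T)\leq g_i/2+o(T).$$

The agent's average return is thus at most

$$T/2+\gamma_i-0.4\,g_i\,\mathbb P(\text{it avoids wing }i)+o(T).$$

Since $g_i$ is a positive constant times $T$, an agent within $o(T)$ of the best enters wing $i$ with probability $1-o(1)$. ∎
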